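# Closed Forms and Consistency in Linear IV Models: A Statistical Abel–Ruffini Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuously updating GMM estimator (CUE) in a linear instrumental variables model cannot in general be written with radicals. We ask whether a different estimator, with a closed form, can offer the same statistical guarantees. Consider the Gaussian model with $k$ instruments, $q<k$ endogenous regressors, and a known, unrestricted variance matrix. CUE is consistent whenever false coefficients become distinguishable from the true one. We prove that an estimator built from arithmetic, radicals, and comparisons can share this property if and only if $k+q\le5$. In one design with five instruments, CUE is root-$n$ consistent at every coefficient value, while each closed-form estimator is inconsistent at all but countably many. With one regressor and $k\ge5$, solving equations of degree $k$ is necessary and sufficient for bounded risk. With ten or more instruments, local descent from any finite list of closed-form starting values gives an overidentification test of size one. The negative results use variance matrices with unbounded condition numbers.

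**Keywords:** continuously updating GMM, instrumental variables, closed-form estimators, uniform consistency, common shocks, Galois theory.

**JEL codes:** C13, C26, C36.

## 1 Introduction

The continuously updating GMM estimator (CUE) of Hansen, Heaton, and Yaron (1996) has attractive bias properties with many instruments; see Newey and Smith (2004) and Newey and Windmeijer (2009). Its competitors, 2SLS and two-step GMM, have the advantage of explicit formulas. Moreira, Newey, and Sharifvaghefi (2026), henceforth MNS, show that with one endogenous regressor and $k$ instruments CUE can be found from a polynomial of degree at most $4k-2$. They also give a two-instrument example in which CUE has no expression by radicals. Borelli, Exel, Moreira, and Sharifvaghefi (2026) develop direct eigenvalue formulations.

These results leave open whether root finding is required by the estimation problem or only by the definition of CUE. Classical theory suggests the latter. Under standard asymptotics, one Newton step from a simple estimator is as good as the exact optimizer (Le Cam, 1956). Moreover, the IV coefficient is a rational function of population moments.

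This paper shows that root finding is required by the problem, and determines exactly when. In the Gaussian model, CUE has bounded Kullback–Leibler risk over all variance matrices. It is therefore consistent along every sequence of models that identifies the coefficient. With $q<k$ endogenous regressors, a closed-form estimator can have either property **if and only if $k+q\le5$** (Theorem 4). The impossibility covers 2SLS, any fixed number of weight updates or Newton steps, and pretest combinations of these. It also covers every other finite formula in arithmetic, radicals, and comparisons.

The Galois group of the exact estimator does not decide the question. Under homoskedasticity, CUE is the limited information maximum likelihood estimator (LIML), which has no formula by radicals for $q\ge4$. Yet a closed form approximates its objective value to any relative accuracy, uniformly in the data. We prove that this is also possible for arbitrary variance matrices when $k+q\le5$. This includes the two-instrument example of MNS.

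We also measure how much root finding is needed. With one regressor and $k\ge5$, the smallest sufficient degree is exactly $k$, even under heteroskedasticity alone. With several regressors it is at least $\binom kq$ whenever this number exceeds four. Local optimization does not remove the difficulty. MNS find in simulations that local search from 2SLS can miss the global minimum. We prove that for $k\ge10$ no finite list of closed-form starting values makes local descent reliable.

Earlier algebraic work concerns exact optimizers. Bajaj (1988) applies Galois theory to geometric optimization. Ottaviani, Spaenlehauer, and Sturmfels (2014) and Draisma et al. (2016) count the critical points of weighted distances to varieties. In the other direction, Kobayashi and Wynn (2014) lower the degree of estimating equations while retaining efficiency in regular models. Computational lower bounds for all estimators, as in Zhang, Wainwright, and Jordan (2014) and Gu et al. (2025), use growing dimension and conjectures from complexity theory. The bounds here hold in fixed dimension and use no conjecture.

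The results have two limits. First, a formula has a fixed number of steps and uses the reduced-form statistics. GMM iterated to convergence and estimators defined by integration are not covered. Second, the negative results need nearly singular variance matrices. Such matrices motivate the robust procedures of Andrews and Guggenberger (2019), and the design in Section 5.3 of MNS has condition number near $10^{14}$. In our main example they arise because common shocks do not average out, as in Andrews (2005).

Section 2 defines the model and the class of formulas. Section 3 treats one endogenous regressor, and Section 4 treats several. Each formal statement follows the argument that proves it.

## 2 Problem setup

Let $R$ be the $k\times p$ matrix of scaled cross-products between the instruments and the outcome and endogenous regressors, where $p=q+1\le k$. As in Section 5.3 of MNS, we use the Gaussian experiment

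$$
\operatorname{vec}(R)\sim N(\operatorname{vec}(M),\Sigma),\qquad Mb(\beta^*)=0,\qquad b(\beta)=(1,-\beta')'. \tag{1}
$$

The matrix $\Sigma$ is known and positive definite. For $b\neq0$, let $\Omega(b)=(b'\otimes I_k)\Sigma(b\otimes I_k)$ and

$$
Q(b)=b'R'\Omega(b)^{-1}Rb,\qquad D(b)=b'M'\Omega(b)^{-1}Mb,\qquad J=\min_{b\ne0}Q(b).
$$

We write $Q(\beta)$ and $D(\beta)$ when $b=b(\beta)$. An estimator returns a vector $\tilde b\ne0$, and hence a coefficient $\tilde\beta$. If the first entry of $\tilde b$ is zero, $\tilde\beta$ is a direction at infinity, at infinite distance from $\beta^*$. CUE is a minimizer $\hat b$ of $Q$, with coefficient $\hat\beta$.

Let $\|X\|_\Sigma^2=\operatorname{vec}(X)'\Sigma^{-1}\operatorname{vec}(X)$. Generalized least squares gives

$$
Q(b)=\min_{Xb=0}\|R-X\|_\Sigma^2,\qquad D(b)=\min_{Xb=0}\|M-X\|_\Sigma^2. \tag{2}
$$

Thus $D(\beta)$, the Anderson–Rubin noncentrality, is twice the Kullback–Leibler divergence from the true law to the nearest model with coefficient $\beta$.

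Call a sequence of models $(M_n,\Sigma_n)$ with common coefficient $\beta^*$ *identifying* if

$$
\inf_{\|\beta-\beta^*\|\ge\rho}D_n(\beta)\to\infty\quad\text{for every }\rho>0.
$$

We consider three requirements on an estimator.

- **(A) Near minimization with tolerance $\varepsilon$:** $Q(\tilde b)\le(1+\varepsilon)J$ for all $(R,\Sigma)$.
- **(B) Bounded risk:** $\mathbb E\,D(\tilde b)$ is bounded over all models (1) with the given $k$ and $q$.
- **(C) Universal consistency:** $\tilde\beta\to_p\beta^*$ along every identifying sequence.

Put $\xi=\|R-M\|_\Sigma$, so that $\xi^2\sim\chi^2_{kp}$. By (2), $J\le\xi^2$ and $\sqrt{D(b)}\le\sqrt{Q(b)}+\xi$. These bounds and Markov's inequality give the following lemma.

**Lemma 1.** *(A) implies (B), and (B) implies (C). CUE has all three properties, with $D(\hat b)\le4\xi^2$.*

A *formula of degree $d$* is a finite program without loops, which may depend on $k$ and $q$. Its inputs are the entries of $R$ and $\Sigma$ and finitely many real constants. Each step does one of the following:

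1. performs an arithmetic operation;
2. branches on the sign of a computed number;
3. extracts the real and imaginary parts of the $m$th roots of a computed complex number, for some fixed $m$;
4. lists the real roots of a nonzero polynomial of degree at most $d$ with computed coefficients.

A *closed form* is a formula that does not use step 4. By the formulas of Cardano and Ferrari, every formula of degree at most four can be written as a closed form. Gaussian elimination, Cholesky factorization, and choosing the smallest value of $Q$ in a finite list are closed forms. Our lower bounds also allow the sample size and finitely many independent random draws with densities as inputs.

For a benchmark, suppose that $\Sigma$ is a Kronecker product. After a Cholesky change of coordinates, $Q(b)=b'Sb/b'b$ with $S$ positive semidefinite. If $S$ is singular, take a null vector. Otherwise, the best column $\tilde b$ of $S^{-m}$ satisfies

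$$
Q(\tilde b)\le\frac{\operatorname{tr}S^{1-2m}}{\operatorname{tr}S^{-2m}}\le p^{1/(2m)}\left(\operatorname{tr}S^{-2m}\right)^{-1/(2m)}\le p^{1/(2m)}J,
$$

where the middle step is Hölder's inequality. This is ordinary inverse iteration.

**Proposition 1.** *On Kronecker variance matrices, a closed form satisfies (A) for every $k$, $q$, and $\varepsilon>0$.*

## 3 Closed forms with one endogenous regressor

Section 3.1 constructs a formula of degree $k$. Section 3.2 restricts the possible limits of formulas. Sections 3.3–3.5 apply this restriction to consistency, risk, and local optimization. Lemmas 2–4 hold for every $q$.

### 3.1 Near minimization with equations of degree $k$

If $J=0$, Gaussian elimination gives a null vector of $R$. We therefore suppose that $J>0$ and first find its order of magnitude.

By the Tarski–Seidenberg theorem, the condition $t=\sqrt J$ is determined by the signs of finitely many polynomials in $(R,\Sigma,t)$. They depend only on $k$ and $q$. Let $\nu$ bound their degrees. For given data, one of them, say $\sum_ic_it^i$, vanishes at $\sqrt J$ and is not identically zero in $t$. Otherwise all their signs would be constant near $\sqrt J$.

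At $t=\sqrt J$ the terms of this polynomial sum to zero, so the two largest in absolute value differ by a factor of at most $\nu$. For their indices $i<j$, the number $\sigma=|c_i/c_j|^{1/(j-i)}$ satisfies

$$
\sqrt J/\nu\le\sigma\le\nu\sqrt J .
$$

Hence a closed form produces a finite list containing such a $\sigma$.

Next, let $N=kp$ and let $L$ be the Cholesky factor of $\Sigma$. Define $X(x)$ for $x\in\mathbb R^N$ by $\operatorname{vec}X(x)=\operatorname{vec}R-Lx$. By (2),

$$
Q(b)=\min\{\|x\|^2:X(x)b=0\}.
$$

Let $(x^0,b^0)$ attain $J$. The linear part of $x\mapsto X(x)b^0$ is a $k\times N$ matrix $G$ of rank $k$. Choose a set $I$ of $k$ columns maximizing $|\det G_I|$. By Cramer's rule, the entries of $G_I^{-1}G$ lie in $[-1,1]$.

Set $h=\eta\sigma$ for a small constant $\eta>0$. Round the coordinates of $x^0$ outside $I$ to multiples of $h$, and adjust those in $I$ to preserve $X(x)b^0=0$. The resulting point $x^1$ satisfies $\|x^1-x^0\|_\infty\le Nh$. Let $z\in h\mathbb Z^N$ be a grid point nearest to $x^1$, and let

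$$
K=\{x:\ |x_i-z_i|\le h\text{ for }i\in I,\ \ x_i=z_i\text{ for }i\notin I\}.
$$

Then $x^1$ lies in the relative interior of $K$. Every $x\in K$ satisfies

$$
\|x\|\le\left(1+(N+2)\sqrt N\,\nu\eta\right)\sqrt J .
$$

The integer vector $z/h$ has entries bounded by $\nu/\eta+N+1$. The possible triples $(\sigma,I,z/h)$ therefore form a list whose length is bounded independently of the data. Taking $\eta$ small gives the next lemma.

**Lemma 2.** *For each $\varepsilon>0$, a closed form produces a finite list of $k$-dimensional cubes in $\mathbb R^{kp}$. If $J>0$, one cube $K$ has the following properties.*

*(i) $\|x\|^2\le(1+\varepsilon)J$ on $K$.*

*(ii) For some $b^0\neq0$, the map $x\mapsto X(x)b^0$ is an affine bijection from the affine hull of $K$ onto $\mathbb R^k$, and it vanishes in the relative interior of $K$.*

To obtain (A), it suffices to list candidates $b$ so that one satisfies $X(x)b=0$ for some $x\in K$. The formula processes every cube, discards undefined candidates, and returns the candidate with the smallest $Q$.

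Now let $q=1$, and parameterize $K$ by $u\in[-1,1]^k$. The equation $X(x)b=0$ becomes $H(b)u=g(b)$, where the $k\times k$ matrix $H$ and the vector $g$ are linear in $b$. Let $\Delta=\det H$, and let $\Delta_i$ be the numerators in Cramer's rule. The binary forms $\Delta$ and $\Delta\pm\Delta_i$ have degree $k$. By (ii), none vanishes at $b^0$.

Let $\mathcal B$ be the closed, nonempty set of unit vectors $b$ for which a solution $u\in[-1,1]^k$ exists. If no form vanishes at $b\in\mathcal B$, the solution is unique and interior, so $b$ is interior to $\mathcal B$. Since the circle is connected, $\mathcal B$ either is the whole circle or contains a zero of one of the forms. We may thus take as candidates $(0,1)'$ and the vectors $b(\beta)$ at which some form vanishes.

**Proposition 2.** *For $q=1$ and every $\varepsilon>0$, a formula of degree $k$ satisfies (A). For $k\le4$, it is a closed form.*

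### 3.2 Limits of formulas

Fix $\delta\ge5$ and a formula of degree less than $\delta$. Let $F\subset\mathbb R$ be a countable field containing its constants. Let $f$ be a polynomial of degree $\delta$ with Galois group $S_\delta$ over $F$. Let $\omega$ be a random vector with a Lebesgue density, which includes any random draws used by the formula. Almost surely its entries are algebraically independent over $F$. Then $f$ still has group $S_\delta$ over $F(\omega)$. Fix such an outcome.

Let $\mathcal E\subset\mathbb C$ be the smallest field containing $F(\omega)$ that is closed under radicals and under roots of polynomials of degree less than $\delta$. It contains $\sqrt{-1}$ and is stable under complex conjugation.

The field $\mathcal E$ contains no root of $f$. To see this, note that each element of $\mathcal E$ lies in a finite tower of Galois extensions of $F(\omega)$. Each step has a group that is solvable or has order at most $(\delta-1)!$. At each step, the Galois group of $f$ is replaced by a normal subgroup, and the quotient is again solvable or of order at most $(\delta-1)!$. Every nontrivial normal subgroup of $S_\delta$ or $A_\delta$ contains $A_\delta$. The trivial subgroup is excluded because $A_\delta$ is not solvable and has order $\delta!/2$. So the group of $f$ always contains $A_\delta$, and $f$ remains irreducible.

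Suppose the inputs are rational functions of a parameter $s$, with real coefficients in $\mathcal E$. We claim that, for large $s$, every computed number is a convergent Puiseux series $\sum_{j\ge j_0}c_js^{-j/l}$ with real coefficients in $\mathcal E$. We check each type of step.

1. Series with coefficients in $\mathcal E$ form a field.
2. A real series has constant sign for large $s$. The program thus eventually follows one branch, and the order of listed roots is eventually constant.
3. An $m$th root of $cs^e(1+\cdots)$ is given by the binomial series, and $c^{1/m}\in\mathcal E$. Real and imaginary parts are taken coefficient by coefficient.
4. By the Newton–Puiseux theorem, the roots of a polynomial with such coefficients are convergent Puiseux series over $\mathbb C$. An automorphism of $\mathbb C$ fixing $\mathcal E$, applied to the coefficients of a root, gives another formal root. There are fewer than $\delta$ roots, so each coefficient has fewer than $\delta$ images. It is therefore algebraic of degree less than $\delta$ over $\mathcal E$, and so belongs to $\mathcal E$.

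A finite limit of such a series is its constant coefficient, which lies in $\mathcal E$.

**Lemma 3.** *Let the formula, $F$, $f$, and $\omega$ be as above. Suppose the inputs are polynomials in $(\omega,s,1/s)$ whose real coefficients are obtained from $F$ by arithmetic and square roots. Almost surely, every computed number has a limit in $[-\infty,\infty]$ as $s\to\infty$, and this limit is not a root of $f$.*

We write $F_0$ for the field generated by the constants of the formula under discussion. We will mostly use

$$
f_a(x)=x^5+x-a,\qquad a\in\mathbb R.
$$

This polynomial has exactly one real root, which is simple. The map $x^5+x$ has four simple complex critical points with distinct critical values. Its monodromy group is transitive and generated by transpositions, and is therefore $S_5$; see Serre (1992, Section 4.4). Hence $f_a$ has Galois group $S_5$ over $F_0(a)$ whenever $a$ is transcendental over $F_0$.

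### 3.3 Inconsistency under common shocks

Consider $k$ groups of $n$ observations, with group indicators as instruments. The observations have independent standard normal errors and are also exposed to $r$ common shocks with known loadings. Let $A(t)=A_0+\sum_{j=1}^rt_jA_j$ be a $k\times p$ matrix. The matrix of group means is distributed as

$$
R_n=A(t^*+\zeta)+n^{-1/2}W, \tag{3}
$$

where $\zeta$ and $W$ have independent standard normal entries. This is model (1) with $M=A(t^*)$ and

$$
\Sigma_n=\sum_{j=1}^r\operatorname{vec}(A_j)\operatorname{vec}(A_j)'+I/n,
$$

provided the first part of the following condition holds.

**Condition U.** $A(t^*)b(\beta^*)=0$. Moreover, $\beta_l\to\beta^*$ along every sequence $(t_l,\beta_l)$ with $\|A(t_l)b(\beta_l)\|/\|b(\beta_l)\|\to0$.

Let $w$ be the component of $Mb$ orthogonal to $A_1b,\dots,A_rb$. Then $w'Mb=\|w\|^2$ and $w'\Omega(b)w=\|w\|^2\|b\|^2/n$. The Cauchy–Schwarz inequality gives

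$$
D_n(b)\ge n\frac{\|w\|^2}{\|b\|^2}=n\min_t\frac{\|A(t)b\|^2}{\|b\|^2}. \tag{4}
$$

Condition U therefore makes the sequence identifying. Now apply Lemma 3 with $s=\sqrt n$ and $\omega=(t^*+\zeta,W)$. If $\beta_1^*$ is a root of $f$, then almost surely $\tilde\beta$ eventually stays a positive distance from $\beta^*$. Bounded convergence gives the following lemma.

**Lemma 4.** *Fix a closed-form estimator, and let $a$ be transcendental over $F_0$. Suppose Condition U holds, the $A_j$ have entries in $\mathbb Q(a)$, and $f_a(\beta_1^*)=0$. Then (3) is identifying, but $\Pr(\|\tilde\beta-\beta^*\|\le\rho_n)\to0$ for every sequence $\rho_n\to0$.*

For $k=5$ and any $\beta^*\in\mathbb R$, put $a=(\beta^*)^5+\beta^*$, $t_j^*=(\beta^*)^j$, and

$$
A(t)'=\begin{pmatrix}t_1&t_2&t_3&t_4&a-t_1\\ 1&t_1&t_2&t_3&t_4\end{pmatrix}. \tag{5}
$$

The loadings, and hence $\Sigma_n$, do not depend on $\beta^*$. In the population, $\beta^*$ is the ratio of the two means in the first group. In the sample, the shocks contaminate that ratio but leave $a$ estimable.

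Let $C$ be the companion matrix of $f_a$, so that $Cv=(v_2,v_3,v_4,v_5,av_1-v_2)'$. With $v=(1,t')'$, we have $A(t)b(\beta)=(C-\beta I)v$. This vanishes at $(t^*,\beta^*)$. Since $\|v\|\ge1$,

$$
\frac{\|A(t)b(\beta)\|}{\|b(\beta)\|}\ge\frac{|f_a(\beta)|}{\|C-\beta I\|^4\,\|b(\beta)\|}\ge c\min\{1,|\beta-\beta^*|\}
$$

for some $c>0$ depending on $\beta^*$. The last step holds because $f_a(\beta)/(\beta-\beta^*)$ is a monic quartic with no real roots. Condition U follows. Together with (4) and Lemma 1, the bound also gives the rate of CUE. Finally, $a$ is transcendental over $F_0$ for all but countably many $\beta^*$.

**Theorem 1.** *In the design (3) and (5), $\hat\beta-\beta^*=O_p(n^{-1/2})$ for every $\beta^*$. For each closed-form estimator and all but countably many $\beta^*$,*

$$
\Pr(|\tilde\beta-\beta^*|\le\rho_n)\to0\quad\text{for every sequence }\rho_n\to0 .
$$

The theorem also applies to the endpoints of a confidence interval. If they have closed forms and the length tends to zero in probability, then coverage tends to zero at these values of $\beta^*$.

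### 3.4 The exact degree under heteroskedasticity

Independent heteroskedastic observations give variance matrices of the form

$$
\Sigma=\sum_jV_j\otimes z_jz_j',\qquad V_j\text{ positive definite}. \tag{6}
$$

Let $k\ge5$ and fix a formula of degree less than $k$. Choose a monic polynomial $f$ with distinct real roots $\alpha_1,\dots,\alpha_k$ and with its $k$ remaining coefficients algebraically independent over $F_0$. It has group $S_k$ over the field $F$ generated by $F_0$ and these coefficients.

We use Hermite's symmetrization of its companion matrix $C$. Let $v_j=(1,\alpha_j,\dots,\alpha_j^{k-1})'$, so that $Cv_j=\alpha_jv_j$. The positive definite matrix $H=\sum_jv_jv_j'$ has entries in $F$, and $CH$ is symmetric. If $H=LL'$ is its Cholesky factorization, then $G=L^{-1}CL$ is symmetric with eigenvalues $\alpha_j$. Its entries come from $F$ by arithmetic and square roots.

Let $z_j$ be orthonormal eigenvectors of $G$, and fix $\lambda>0$. Take independent $U\sim N(\sqrt\lambda\,z_1,I_k)$ and $W\sim N(0,I_k)$, and set

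$$
R=(GU+W/s,\ U).
$$

This is model (1) with $\beta^*=\alpha_1$ and first-stage concentration parameter $\lambda$. Its variance has the form (6), with

$$
V_j=\begin{pmatrix}\alpha_j^2+s^{-2}&\alpha_j\\ \alpha_j&1\end{pmatrix},\qquad\text{and}\qquad D(\beta)=\frac{\lambda(\beta-\beta^*)^2}{(\beta-\beta^*)^2+s^{-2}}.
$$

By Lemma 1, $|\hat\beta-\beta^*|\le1/s$ whenever $8\xi^2\le\lambda$. By Lemma 3 with $\omega=(U,W)$, the formula's estimate almost surely stays away from $\beta^*$ as $s\to\infty$. Hence $\mathbb E\,D(\tilde b)\to\lambda$, and $\lambda$ is arbitrary. Combining this with Proposition 2 gives the exact degree.

**Theorem 2.** *Let $q=1$ and $k\ge5$. The smallest degree of a formula with bounded risk is $k$. This remains true when $\Sigma$ is restricted to the form (6).*

### 3.5 Local optimization and overidentification tests

Fix finitely many closed-form starting values. Call $b$ *reachable* if a continuous path joins it to a starting value and $Q$ never exceeds its initial value along the path. Paths may pass through $\beta=\infty$. Let $\tilde J$ be the infimum of $Q$ over reachable points. This is the best value that local descent can report, however long it runs.

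Take $a$ transcendental over $F_0$, with real root $\beta^*$ and $5\times5$ companion matrix $C$. For $v(\beta)=(1,\beta,\dots,\beta^4)'$,

$$
(\beta I-C)v(\beta)=f_a(\beta)e_5. \tag{7}
$$

Let dots denote derivatives in $\beta$. For a positive integer $\ell$, define

$$
G=\begin{pmatrix}C&I_5\\0&C\end{pmatrix},\qquad
g=\begin{pmatrix}\ell e_5\\0\end{pmatrix},\qquad
\mu=\frac{\ell}{\dot f_a(\beta^*)}\begin{pmatrix}\dot v(\beta^*)\\-v(\beta^*)\end{pmatrix}.
$$

Equation (7) and its derivative give $(\beta^*I-G)\mu=g$. Take independent $U=(U_1',U_2')'\sim N(\mu,I_{10})$ and $W\sim N(0,I_{10})$, and set

$$
R=(GU+g+W/s,\ U).
$$

The mean is $(\beta^*\mu,\mu)$, so the model is correctly specified. Also, $\Omega(b(\beta))=(G-\beta I)(G-\beta I)'+s^{-2}I$.

The only real eigenvalue of $G$ is $\beta^*$. As $s\to\infty$, $Q$ therefore converges uniformly outside every neighborhood of $\beta^*$, including at infinity. By (7), its limit is

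$$
Q_\infty(\beta)=\left\|U_1-\frac{\ell\,v(\beta)}{f_a(\beta)}\right\|^2+\|U_2\|^2 .
$$

This function tends to infinity as $\beta\to\beta^*$.

By Lemma 3, almost surely each starting value converges to a point of the extended line other than $\beta^*$. Their objective values are thus eventually bounded by a finite random number $B$. Choose $\rho>0$ smaller than the distance from $\beta^*$ to each limit, with $Q_\infty(\beta^*\pm\rho)>B+1$. For large $s$, no admissible path crosses $\beta^*\pm\rho$. It follows that

$$
\liminf_{s\to\infty}\tilde J\ge\|U_2\|^2\quad\text{almost surely}.
$$

The right side tends to infinity in probability as $\ell\to\infty$.

For $k>10$, append independent standard normal rows to $R$. They add a bounded, continuous, nonnegative term to $Q$, and the argument is unchanged. Meanwhile, $J\le Q(\beta^*)\sim\chi^2_k$ in every model.

**Theorem 3.** *Let $q=1$ and $k\ge10$. For any finite list of closed-form starting values and any critical value $c$, the supremum of $\Pr(\tilde J>c)$ over correctly specified models is one. In contrast, $\Pr(J>c)\le\Pr(\chi_k^2>c)$ in all these models.*

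We do not claim that ten is the smallest such number of instruments.

## 4 Models with several endogenous regressors

Three further pairs $(k,q)$ decide the classification: $(3,2)$, $(4,2)$, and $(4,3)$.

### 4.1 Three instruments and two regressors

Let $K$ and $b^0$ be as in Lemma 2. By part (ii), the map $x\mapsto X(x)b^0/\|X(x)b^0\|$ is a homeomorphism from the boundary of $K$ onto the two-dimensional sphere. Take $b^1$ linearly independent of $b^0$. The component of $X(x)b^1$ orthogonal to $X(x)b^0$ defines a continuous tangent field on this sphere. By the hairy ball theorem, it vanishes somewhere. So $\det X(x)$ has a zero on one of the six square faces of $K$.

Let $\phi$ be the restriction of $\det X$ to the plane of that face. It has degree at most three. If $\phi$ has a zero on an edge, one such zero is a vertex or is found by solving an equation of degree at most three.

Otherwise, the zeros in the face form a nonempty compact subset of its interior. Find a real direction in which the cubic homogeneous part of $\phi$ vanishes. This requires at most a cubic equation. In coordinates $(u,v)$, with $v$ along that direction,

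$$
\phi(u,v)=\phi_2(u)v^2+\phi_1(u)v+\phi_0(u),\qquad\deg\phi_j\le3-j.
$$

Let $(u_0,v_0)$ be a zero in the face with $u_0$ maximal. By the implicit function theorem, $\partial\phi/\partial v=0$ there. If $\phi_2(u_0)=0$, then $\phi$ vanishes on the whole line $u=u_0$, which meets an edge. Hence $\phi_2(u_0)\ne0$, and

$$
v_0=-\frac{\phi_1(u_0)}{2\phi_2(u_0)},\qquad\left(\phi_1^2-4\phi_2\phi_0\right)(u_0)=0 .
$$

The last polynomial has degree at most four. It is not identically zero, since otherwise $v=-\phi_1(u)/(2\phi_2(u))$ would give zeros in the face with $u>u_0$.

In either case, a closed-form list contains a point $x\in K$ with $X(x)$ singular. Gaussian elimination supplies a null vector $b$.

**Proposition 3.** *For $(k,q)=(3,2)$ and every $\varepsilon>0$, a closed form satisfies (A).*

### 4.2 Four instruments and two regressors

Let $\alpha$ be the real root of $f_a$. Define $A(t)$ for $t\in\mathbb R^2$ by

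$$
A(t)b(\beta)=\left(t_1-\beta_1,\ \ \beta_2-t_1\beta_1,\ \ t_2-t_1\beta_2,\ \ t_2\beta_2+\beta_1-a\right)'.
$$

Its only real zero is $t^*=(\alpha,\alpha^3)'$, $\beta^*=(\alpha,\alpha^2)'$.

To check Condition U, put $(c_0,c_1,c_2)=(1,\beta_1,\beta_2)/\|b(\beta)\|$. Suppose that

$$
t_1c_0-c_1,\qquad c_2-t_1c_1,\qquad t_2c_0-t_1c_2,\qquad t_2c_2+c_1-ac_0
$$

all tend to zero along a sequence, and let $\bar c$ be a subsequential limit of $c$.

If $\bar c_0=0\ne\bar c_1$, the second expression makes $t_1$ bounded, so the first tends to $-\bar c_1\neq0$. If $\bar c_0=\bar c_1=0$, the fourth gives $t_2\to0$ and the third gives $t_1\to0$, so the second tends to $\bar c_2\ne0$. Therefore $\bar c_0\ne0$. The first and third expressions then make $t$ bounded, and every limit point of $(t,\beta)$ is a real zero. Condition U follows.

### 4.3 Four instruments and three regressors

Here the model restriction is the quartic equation $\det M=0$, which can be solved by radicals along any line. The obstruction instead comes from a linear section whose only real zero is one of five conjugate singular points.

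Let $\alpha_0=\alpha$ be the real root of $f_a$. Label the others so that $\alpha_2=\bar\alpha_1$ and $\alpha_4=\bar\alpha_3$. They are distinct because the critical values of $x^5+x$ are not real. In this subsection, put

$$
v(z)=(1,z,z^2,z^3)',\qquad w_i=v(\alpha_i)/\dot f_a(\alpha_i).
$$

Any four of the $w_i$ are independent, and Lagrange interpolation gives $\sum_iw_i=0$. A trilinear form $T$ on $\mathbb C^4$ is thus specified by any array $T_{ijl}=T(w_i,w_j,w_l)$ whose sum over each index is zero.

Let $\mathcal T$ be the space of real trilinear forms with $T_{ijl}=0$ whenever two indices coincide. Equivalently, for each standard basis vector $e$, the polynomial $f_a$ divides $T(v,v,e)$, $T(v,e,v)$, and $T(e,v,v)$. These are linear conditions over $\mathbb Q(a)$. Forms with coefficients in $\mathbb Q(a)$ are therefore dense in $\mathcal T$.

Use coordinates $x=(x_0,y)\in\mathbb R\times\mathbb R^3$ in the basis $w_0,\operatorname{Re}w_1,\operatorname{Im}w_1,\operatorname{Im}w_3$. Let $B$ be the bilinear form given by the dot product of the $y$ coordinates. These coordinates are $(1,\pm\sqrt{-1},0)$ for $w_1,w_2$ and $(-1,0,\pm\sqrt{-1})$ for $w_3,w_4$. Hence the matrix $B_{jl}=B(w_j,w_l)$ is real, with zero diagonal and zero row sums.

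For distinct $i,j,l\in\{1,2,3,4\}$, set

$$
S_{ijl}=B_{jl},\qquad S_{0jl}=-2B_{jl},\qquad S_{j0l}=S_{jl0}=B_{jl},
$$

and let all other entries be zero. Each nontrivial sum over one index is either $-2B_{jl}+2B_{jl}$ or a multiple of a row sum of $B$. So the array defines a trilinear form $S$. The array is real and invariant under the permutation $(12)(34)$, so $S$ is real and belongs to $\mathcal T$. It is symmetric in its last two arguments, and

$$
S(w_0,\cdot,\cdot)=-2B,\qquad S(\cdot,w_0,\cdot)=S(\cdot,\cdot,w_0)=B .
$$

Alternating forms also belong to $\mathcal T$. Let $T=S+\tau\det(w_0,\cdot,\cdot,\cdot)$, with the determinant taken in the new basis. The matrix of $T(x,\cdot,\cdot)$ is

$$
T(x)=\begin{pmatrix}0&y'\\ y&-2x_0I_3+P(y)+\tau\Gamma(y)\end{pmatrix},
$$

where $P(y)$ is symmetric and linear in $y$, and $u'\Gamma(y)\tilde u=\det(y,u,\tilde u)$.

For $y\ne0$, rotate $y$ to the first coordinate axis and expand the determinant. This gives

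$$
-\det T(x)=\|y\|^2\left\{(\pi_1-2x_0)(\pi_2-2x_0)+\tau^2\|y\|^2\right\},
$$

where $\pi_1,\pi_2=O(\|y\|)$ are the eigenvalues of the compression of $P(y)$ to $y^\perp$. For a sufficiently large $\tau$,

$$
-\det T(x)\ge\|y\|^2\left(x_0^2+\|y\|^2\right). \tag{8}
$$

For every form in $\mathcal T$, the corner entry of the corresponding matrix is zero, and its first row and column depend only on $y$. Each monomial in its determinant thus has degree at least two in $y$. So (8) holds with an extra factor $1/2$ throughout a neighborhood of $T$ in $\mathcal T$. The matrix at $x=w_0$ also keeps rank three nearby, with null vector $w_0$.

Choose such a nearby form $\tilde T$ with coefficients in $\mathbb Q(a)$ in the standard basis. For nonzero real vectors $x$ and $c$, we have $\tilde T(x,\cdot,c)=0$ exactly when both are proportional to $w_0$. In standard coordinates, define $A(t)$ for $t\in\mathbb R^3$ by

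$$
A(t)b(\beta)=\tilde T\left((1,t')',\ \cdot\ ,(1,\beta')'\right).
$$

Since $\|(1,t')'\|\ge1$, compactness of the unit spheres gives Condition U with $t^*=\beta^*=(\alpha,\alpha^2,\alpha^3)'$.

### 4.4 The classification

Sections 3.3, 4.2, and 4.3 supply the designs required by Lemma 4 for $(k,q)=(5,1)$, $(4,2)$, and $(4,3)$. Two operations extend them.

Appending a zero row to $A(t)$ adds an instrument and preserves Condition U. Appending the entry $\beta_{q+1}$ to $A(t)b(\beta)$, with $\beta_{q+1}^*=0$, adds an instrument and a regressor. This also preserves Condition U. If the new normalized residual tends to zero, then $\beta_{q+1}/\|b(\beta)\|\to0$, so the original normalized residual tends to zero. The original coefficients then converge, and $\beta_{q+1}\to0$.

These operations reach every pair with $k>q$ and $k+q\ge6$. The remaining pairs are $(2,1)$, $(3,1)$, $(4,1)$, and $(3,2)$, which are covered by Propositions 2 and 3. With Lemma 1, this proves the main result.

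**Theorem 4.** *For $k>q\ge1$, the following are equivalent.*

*(i) $k+q\le5$.*

*(ii) For every $\varepsilon>0$, some closed-form estimator satisfies $Q(\tilde b)\le(1+\varepsilon)J$ for all $(R,\Sigma)$.*

*(iii) Some closed-form estimator has bounded risk.*

*(iv) Some closed-form estimator is universally consistent.*

### 4.5 A degree bound for minimum distance models

The argument extends beyond IV. Let $\mathcal V\subset\mathbb C^N$ be an irreducible variety of degree $\delta\ge5$, defined by real polynomials and having a nonsingular real point. We observe $y\sim N(\mu,\Sigma)$ with $\mu\in\mathcal V\cap\mathbb R^N$. By the triangle inequality, the minimum distance estimator satisfies $\mathbb E\|\hat\mu-\mu\|_\Sigma^2\le4N$.

We use the uniform position theorem. A general affine subspace $\{a_0+At\}$ of complementary dimension meets $\mathcal V$ in $\delta$ points, and their monodromy group is $S_\delta$. See Arbarello et al. (1985, Chapter III, Section 1) for curves; Bertini's theorem reduces the general case to that one.

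Fix a formula $\tilde\mu$ of degree less than $\delta$ with values in $\mathcal V$. Enlarge $F_0$ to include the coefficients of the equations of $\mathcal V$. Choose real $(a_0,A)$ with entries algebraically independent over $F_0$, close to a subspace that meets $\mathcal V$ transversally at the nonsingular real point. One intersection point $\mu=a_0+At^*$ is then real. A linear functional with rational coefficients separates the $\delta$ intersection points. Its values there are the roots of a polynomial with group $S_\delta$ over $F_0(a_0,A)$.

Take $y=a_0+A(t^*+\zeta)+W/s$ with independent standard normal $\zeta$ and $W$, so that $\Sigma=AA'+s^{-2}I$. By Lemma 3, almost surely $\tilde\mu$ either diverges or converges to a point of $\mathcal V$ outside the subspace. For $s\ge1$, the loss is at least $\|\tilde\mu-\mu\|^2/(1+\|A\|^2)$. It is also at least $s^2$ times the squared distance from $\tilde\mu$ to the subspace. The loss therefore tends to infinity almost surely, and so does its expectation by Fatou's lemma.

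In the IV model, $\mathcal V$ consists of the $k\times(q+1)$ matrices of rank at most $q$. Its degree is $\binom kq$ (Harris, 1992, Example 19.10). We choose the nonsingular point to have a finite coefficient $\beta^*$. Given $\tilde b$, the minimizer $\tilde M$ in the first problem in (2) is rational in $(R,\Sigma,\tilde b)$. It satisfies $\|\tilde M-M\|_\Sigma^2\le D(\tilde b)+\xi^2$.

**Theorem 5.** *Every formula of degree less than $\delta$ with values in $\mathcal V$ satisfies*

$$
\sup_{\mu,\Sigma}\mathbb E\|\tilde\mu-\mu\|_\Sigma^2=\infty .
$$

*In particular, if $\binom kq\ge5$, a formula with bounded risk in model (1) has degree at least $\binom kq$.*

## 5 Conclusion

In an overidentified linear IV model with unrestricted variance, a closed form can share the consistency of CUE exactly when the instruments and endogenous regressors number at most five in total. In larger models, every universally consistent formula must solve equations that radicals cannot. With one regressor and ten instruments, local descent from closed-form starting values also fails to control the size of the overidentification test. These results give a first-order statistical reason for global methods such as those of MNS, with a fixed number of instruments.

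The formulas in Propositions 2 and 3 are long, and we do not propose them as practical algorithms. The exact degree needed with several regressors remains open. Section 4.3 shows that it can exceed $\binom kq$.
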